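\documentclass[10pt,a4paper]{scrartcl}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\title{On the Likelihood of Configuration Definable Domain Restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\calT}{\mathcal{T}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\rg}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\GammaSC}{\Gamma_{\mathrm{sc}}}
\DeclareMathOperator{\pos}{pos}

\begin{document}
\maketitle

\begin{abstract}
Lackner and Lackner showed that at most $m!\cdot c^{nm}$ elections with $n$ votes and $m$ candidates avoid a fixed configuration of two votes, and asked about domain restrictions that forbid no such configuration.
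We extend their theorem to configurations with any number $l\ge2$ of votes.
For all $n$ and $m$, at most $m!\cdot(c\,m^{(l-2)/(l-1)})^{nm}$ elections avoid such a configuration, where $c$ depends only on its size.
For fixed $n\ge l\ge3$, this is tight up to a factor exponential in $m$ whenever the configuration is not $(l-2)$-crossing, as is the case for almost all configurations with $l$ votes and many candidates.
We also show that, for all $n,m\ge2$, the number of single-crossing elections is $m!\cdot\max(1,m/n)^{nm/2}$ up to a factor exponential in $nm$.
\end{abstract}

\section{Introduction}

A domain restriction is configuration definable if it can be described by a list of small elections that must not appear inside a larger one.
A forbidden election with $l$ votes and $k$ candidates is called an $(l,k)$-configuration (see Section~\ref{sec:prelim}).
The single-peaked and group-separable domains are of this kind \citep{BH11}, and so is the single-crossing domain \citep{BCW13}.

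How restrictive is it to forbid a configuration?
Let $a(n,m,\Gamma)$ count the elections with $n$ votes and $m$ candidates that avoid every configuration in a set $\Gamma$.
\citet[Theorem~8]{LL17} proved that
\begin{equation}\label{eq:LL}
a(n,m,\Gamma)\le m!\cdot c_k^{(n-1)m}\qquad\text{if $\Gamma$ contains a $(2,k)$-configuration.}
\end{equation}
Their proof reads a pair of votes as a permutation and applies the theorem of \citet{MT04}.
It says nothing about restrictions that admit all elections with two votes, such as the single-crossing one.
They asked whether \eqref{eq:LL} extends to such restrictions and what form the bound would take.
They also asked for a corresponding lower bound, and for the likelihood of the single-crossing restriction.

This paper addresses all three questions. We prove the following results.
\begin{itemize}
\item \emph{A general upper bound:} If $\Gamma$ contains an $(l,k)$-configuration with $l\ge3$ and $k\ge2$, then for all $n$ and $m$
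\[
a(n,m,\Gamma)\le m!\cdot\left(\frac{c\,m^{(l-2)/(l-1)}}{\min(n,m)^{\eps}}\right)^{nm},
\]
where $c$ and $\eps>0$ depend only on $k$ and $l$ (Theorem~\ref{thm:main}).
In particular, under the Impartial Culture (IC) assumption an election avoids $\Gamma$ with probability at most $(m!)^{1-n/(l-1)}e^{O(nm)}$.
Every configuration definable restriction that excludes at least one election is covered.

\item \emph{A lower bound:} We construct many $(l-2)$-crossing elections (Theorem~\ref{thm:lower}).
If, in addition, no member of $\Gamma$ is $(l-2)$-crossing, it follows that for $l\le n\le m$ the probability equals $(m!)^{1-n/(l-1)}e^{O(nm\log n)}$ (Corollary~\ref{cor:tight}).
So the exponent $1-n/(l-1)$ is best possible for all fixed $n\ge l\ge3$, and \eqref{eq:LL} itself does not extend to three votes.
For fixed $l$ and $k\to\infty$, almost every $(l,k)$-configuration attains this exponent.

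\item \emph{Single-crossing elections:} Here we also find the right dependence on $n$.
Uniformly for $n,m\ge2$, there are $m!\cdot\max(1,m/n)^{nm/2}e^{O(nm)}$ single-crossing elections (Theorem~\ref{thm:sc}).
\end{itemize}

\paragraph{Related work.}
The closest results concern elections with exactly as many votes as the forbidden configuration, that is, $n=l$.
Up to the names of the candidates, these are $l$-dimensional permutations.
\citet[Theorem~1.8]{CK17} and \citet[Theorem~3.4]{GP19} showed that $(m!)^{l-1-1/(l-1)}e^{O(m)}$ such permutations avoid a fixed $l$-dimensional pattern.
These results build on the extremal theorem of \citet{KM07}; the case of patterns with two points goes back to \citet{Bri92}.

For $n>l$ one can apply these results to every set of $l$ votes and use Shearer's inequality \citep{CGFS86}.
This bounds the probability by $(m!)^{-n/(l(l-1))}e^{O(nm)}$.
Our exponent agrees with this one for $n=l$ and is smaller for every $n>l$.
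For $l=3$, it replaces $-n/6$ by the optimal $1-n/2$.
Permutations that avoid patterns of lower dimension were studied by \citet{BM22}, with a focus on particular small patterns.
When $n$ is very large compared with $m$, the problem is governed by the work of \citet{CK12} on sets of permutations of bounded VC-dimension (see Proposition~\ref{prop:many}).

Exact counts are known for some specific domains, including group-separable elections \citep{Kar19} and single-crossing narcissistic elections \citep{CF18}.
Single-crossing elections with three votes correspond to comparable pairs in the weak Bruhat order.
\citet{Bor26} showed that a random pair is comparable with probability $\exp((-1/2+o(1))m\log m)$; see also \citet{EP26}.
In this language, Theorem~\ref{thm:sc} counts longer chains.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation.
The upper bound is proved in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}.
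Section~\ref{sec:sc} treats the single-crossing domain, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Sets and constants.}
We write $[n]=\{1,\dots,n\}$ and $\rg t=\{0,\dots,t-1\}$.
Logarithms are natural.
Constants, including those hidden by $O(\cdot)$, may depend on $k$ and $l$ but never on $n$ or $m$.
In an equation, $e^{O(f)}$ stands for a factor whose logarithm has absolute value $O(f)$.

\paragraph{Elections.}
An $(n,m)$-election is a tuple $(V_1,\dots,V_n)$ of total orders, the votes, on a set $C$ of $m$ candidates.
In all counting statements $C$ is fixed, $n\ge1$ and $m\ge2$.
We write $V_i:xy$ if $V_i$ ranks $x$ above $y$, and $\pos_i(x)\in\rg m$ for the number of candidates that $V_i$ ranks above $x$.
Under IC, all $(m!)^n$ elections are equally likely.

\paragraph{Configurations.}
We use the definitions of \citet{LL17}.
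An $(l,k)$-configuration is a tuple $\calT=(T_1,\dots,T_l)$ of total orders on a $k$-set $S$. We always assume $k\ge2$.
An election \emph{contains} $\calT$ if there are injections $f:[l]\to[n]$ and $g:S\to C$ such that $T_j:xy$ implies $V_{f(j)}:g(x)g(y)$.
Otherwise it \emph{avoids} $\calT$.
A domain restriction is \emph{configuration definable} if it consists of the elections that avoid all members of some set $\Gamma$ of configurations.

The following observation will let us concentrate on the case $n\le m$.

\begin{lemma}\label{lem:groups}
If $a(r,m,\Gamma)\le m!\cdot B^{rm}$ whenever $m/3\le r\le m$, then $a(n,m,\Gamma)\le(4B)^{nm}$ for all $n>m$.
\end{lemma}

\begin{proof}
Split the votes into $q=\lceil n/m\rceil\le 2n/m$ groups whose sizes differ by at most one.
The sizes lie between $\lfloor m/2\rfloor\ge m/3$ and $m$, and each group has to avoid $\Gamma$.
Hence $a(n,m,\Gamma)\le(m!)^qB^{nm}$, and $(m!)^q\le m^{2n}\le4^{nm}$.
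\end{proof}

\paragraph{Shattering.}
Let $\calF$ be a family of functions from a finite set $I$ to $\rg K$.
It \emph{$k$-shatters} a set $Z\subseteq I$ if there are $k$-sets $L_z\subseteq\rg K$, $z\in Z$, such that every element of $\prod_{z\in Z}L_z$ is the restriction of a member of $\calF$.
We need a known generalization of the Sauer--Shelah lemma \citep[cf.][]{DSS18,CP23}.
For completeness we include the standard proof of the form we use.

\begin{lemma}\label{lem:sauer}
Let $|I|=N$, $k\ge2$ and $d\ge0$. If $\calF$ does not $k$-shatter any set with more than $d$ elements, then
\[
|\calF|\le\sum_{0\le i\le d}\binom Ni(k-1)^{N-i}\binom Kk^{i}\le k^NK^{kd}.
\]
\end{lemma}

\begin{proof}
The second inequality follows from the binomial theorem.
For the first we take $d$ to be an integer and use induction on $N$.
We allow $d=-1$, in which case $\calF$ is empty. The case $N=0$ is clear.

Fix $z\in I$ and let $\calF'$ consist of the restrictions of members of $\calF$ to $I\setminus\{z\}$.
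For a $k$-set $L\subseteq\rg K$, let $\calF_L$ consist of those members of $\calF'$ that extend to a member of $\calF$ with each value of $L$ at $z$.
A member of $\calF'$ with exactly $r$ extensions lies in $\binom rk$ of the families $\calF_L$, and $r\le k-1+\binom rk$.
Thus $|\calF|\le(k-1)|\calF'|+\sum_L|\calF_L|$.
The induction hypothesis applies to $\calF'$ with $d$ and to each $\calF_L$ with $d-1$.
Pascal's rule finishes the proof.
\end{proof}

\section{A general result based on sketches}\label{sec:upper}

In this section $\calT$ is a fixed $(l,k)$-configuration on a set $S$.
We count the elections avoiding $\calT$ by revealing the positions of the candidates with increasing precision.

\begin{definition}
Let $t$ be a positive integer. The \emph{$t$-sketch} of an $(n,m)$-election is the matrix $X:C\times[n]\to\rg t$ given by $X(x,i)=\lfloor t\cdot\pos_i(x)/m\rfloor$.
We call $t$ its \emph{resolution}.
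\end{definition}

Three facts follow directly from the definition.
\begin{itemize}
\item[(S1)] If $X(x,i)<X(y,i)$, then $V_i:xy$.
\item[(S2)] For a positive integer $K$, the $Kt$-sketch has the form $KX+Y$ with $Y:C\times[n]\to\rg K$. We say that it \emph{refines} $X$.
\item[(S3)] At most $\lceil m/t\rceil^{nm}$ elections have the same $t$-sketch.
\end{itemize}

Our aim is to show that there are only $m!\,e^{O(nm)}$ sketches at a resolution slightly above $m^{1/(l-1)}$.
We first reach a resolution of about $m^{1/(l-1)}/n$, by confining the rows of the sketch to a small set.
We then cover the remaining distance in a bounded number of refinement steps.

\subsection{Point sets that avoid a configuration}

A set $A\subseteq\rg t^n$ \emph{contains} $\calT$ if there are injections $f:[l]\to[n]$ and $g:S\to A$ such that $T_j:xy$ implies $g(x)_{f(j)}<g(y)_{f(j)}$.
Otherwise it \emph{avoids} $\calT$.
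By (S1), if an election avoids $\calT$, then so does the set of rows of each of its sketches.
Avoidance is preserved when coordinates are deleted.
It is also preserved by \emph{contraction} by a factor $s$, which replaces every coordinate $p_i$ of every point by $\lfloor p_i/s\rfloor$.

For $n=l$, the next lemma is the theorem of \citet{KM07}.
For fixed $n$ and with an unspecified constant, it is essentially Lemma~6.1 of \citet{GP19}.
We need the constant to be only exponential in $n$.
This is achieved by combining the block argument of \citet{MT04} with Lemma~\ref{lem:sauer}.

\begin{lemma}\label{lem:size}
Let $l\ge1$. There is a constant $c_1\ge1$ such that, for all $n\ge0$ and $t\ge1$, every set $A\subseteq\rg t^n$ avoiding $\calT$ has at most $c_1^n\,t^{l-1}$ elements.
\end{lemma}

\begin{proof}
The case $n=0$ is trivial, so let $n\ge1$. We use induction on $l$.
If $l=1$, each coordinate takes fewer than $k$ values on $A$, so $|A|\le k^n$.

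Let $l\ge2$, let $b$ be the constant for $(l-1,k)$-configurations, and put $K=2k^n$.
Write $h(t)$ for the largest size of a subset of $\rg t^n$ avoiding $\calT$.
Suppose that $K$ divides $t$, and split $\rg t^n$ into cubes of side $K$, called blocks, indexed by $\rg{t/K}^n$.
A block is \emph{wide} if some coordinate takes at least $k$ values on the points of $A$ in it.
By contraction, at most $h(t/K)$ blocks meet $A$.
So the blocks that are not wide contain at most $k^nh(t/K)$ points of $A$ in total.

To count wide blocks, fix a coordinate $i$ and a $k$-set $L$ inside one of the $t/K$ intervals into which $\rg t$ is split.
There are at most $n(t/K)K^k$ such choices.
Consider the blocks in which every element of $L$ is the $i$-th coordinate of a point of $A$.
Their indices agree in coordinate $i$, so deleting it identifies them with a subset of $\rg{t/K}^{n-1}$.

This subset avoids $(T_1,\dots,T_{l-1})$.
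Indeed, an occurrence would assign a block to each $x\in S$.
Assign the values in $L$ to the elements of $S$ so that they increase from the top of $T_l$ to its bottom.
In the block of $x$, choose a point of $A$ whose $i$-th coordinate is the value assigned to $x$.
These points form an occurrence of $\calT$ with $f(l)=i$, a contradiction.
By induction, there are therefore at most $n(t/K)K^k\cdot b^{n-1}(t/K)^{l-2}\le nK^kb^nt^{l-1}$ wide blocks.

A product of $l$ sets of size $k$ contains $\calT$.
Hence the points of $A$ in one block do not $k$-shatter any set of $l$ coordinates, and by Lemma~\ref{lem:sauer} there are at most $k^nK^{k(l-1)}$ of them.
Altogether,
\[
h(t)\le k^nh(t/K)+Mt^{l-1},\qquad\text{where } M=nk^nb^nK^{kl}.
\]
Since $h(1)=1$ and $k^n/K^{l-1}\le1/2$, we obtain $h(t)\le2Mt^{l-1}$ whenever $t$ is a power of $K$.
Rounding $t$ up to such a power gives $h(t)\le2MK^{l-1}t^{l-1}$ in general, and $2MK^{l-1}=e^{O(n)}$.
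\end{proof}

\subsection{Sketches of low resolution}

\begin{lemma}\label{lem:coarse}
Let $l\ge2$. For all $n$ and $m$ there is an integer $t_0$ with
\[
\frac{m^{1/(l-1)}}{2n}<t_0\le m^{1/(l-1)}
\]
such that the $(n,m)$-elections avoiding $\calT$ have at most $m!\,e^{O(nm)}$ different $t_0$-sketches.
\end{lemma}

\begin{proof}
Let $t_0$ be the largest power of two not exceeding $\max(1,m^{1/(l-1)}/n)$.
If $t_0=1$, there is at most one sketch. So assume that $t_0^{l-1}\le m/n^{l-1}$.

We first bound the number $N(t)$ of subsets of $\rg t^l$ that avoid $\calT$, by the doubling argument of \citet{Kla00}.
Contracting an avoiding subset of $\rg{2t}^l$ by a factor two gives an avoiding subset of $\rg t^l$.
The latter has at most $c_1^lt^{l-1}$ points, each with $2^l$ possible preimages.
Hence $N(2t)\le N(t)\cdot2^{2^lc_1^lt^{l-1}}$.
As $N(1)=2$, summing a geometric series gives $\log N(t_0)=O(t_0^{l-1})$.

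Now let $X$ be the $t_0$-sketch of an election avoiding $\calT$.
For each $l$-set $J\subseteq[n]$, let $A_J$ be the set of rows of $X$ restricted to the coordinates in $J$.
Each $A_J$ avoids $\calT$, so the number of possible families $(A_J)_J$ is at most
\[
N(t_0)^{n^l}\le e^{O(n^lt_0^{l-1})}\le e^{O(nm)}.
\]
Given such a family, every row of $X$ belongs to
\[
\widehat A=\{p\in\rg{t_0}^n:\ p|_J\in A_J\text{ for every $l$-set }J\subseteq[n]\}.
\]
The set $\widehat A$ avoids $\calT$, because an occurrence would use only a set $J$ of $l$ coordinates and would thus give an occurrence in $A_J$.
By Lemma~\ref{lem:size}, $|\widehat A|\le c_1^nm$.
This leaves at most $(c_1^nm)^m\le c_1^{nm}e^m\,m!$ choices for $X$.
\end{proof}

\subsection{Increasing the resolution}

Lemma~\ref{lem:coarse} and (S3) already give the right exponent for fixed $n$, but they lose a factor $n^{nm}$.
We now turn this loss into a gain.
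For the rest of this subsection let $l\ge3$ and $n\le m$, and put
\[
\eps=\frac1{4kl(l+1)},\qquad t^*=m^{1/(l-1)}n^{\eps}.
\]

\begin{definition}
A \emph{tied rectangle} of a sketch $X$ is a set $D\times J\subseteq C\times[n]$ with $|D|=k$ and $|J|=l$ such that $X(x,j)=X(y,j)$ for all $x,y\in D$ and $j\in J$.
\end{definition}

If the ties in a tied rectangle could be broken freely, we could create $\calT$.
The next lemma shows that tied rectangles appear in every moderately dense set of entries.

\begin{lemma}\label{lem:sparse}
Let $t\le t^*$ and let $X$ be the $t$-sketch of an $(n,m)$-election avoiding $\calT$.
If $Z\subseteq C\times[n]$ contains no tied rectangle of $X$, then $|Z|=O(n^{1-\eps}m)$.
\end{lemma}

\begin{proof}
Write $|Z|=\rho nm$ and $Z_x=\{i:(x,i)\in Z\}$.
We may assume that $\rho n\ge2l$, since otherwise $|Z|<2lm$.

For an $l$-set $J\subseteq[n]$, let $C'=\{x\in C:J\subseteq Z_x\}$ and $Z'=Z\cap(C'\times[n])$.
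Write $u_+=\max(u,0)$.
If $J$ is chosen uniformly at random, convexity gives
\[
\mathbb E|Z'|=\sum_{x\in C}|Z_x|\frac{\binom{|Z_x|}l}{\binom nl}
\ge n\sum_{x\in C}\left(\frac{(|Z_x|-l)_+}n\right)^{l+1}
\ge nm\left(\frac\rho2\right)^{l+1}.
\]
Fix a set $J$ with $|Z'|\ge nm(\rho/2)^{l+1}$.

Let $\eta=1/(2kl)=2(l+1)\eps$ and $s=\lceil n^\eta\rceil$.
Partition $C'$ into \emph{clusters} according to the vector $(\lfloor X(x,j)/s\rfloor)_{j\in J}$.
Fewer than $k$ candidates of $C'$ can share the vector $(X(x,j))_{j\in J}$, as $k$ of them would form a tied rectangle in $Z$.
So a cluster has at most $ks^l$ members.

For each vote $i$, partition the candidates $x$ with $(x,i)\in Z'$ into \emph{$i$-classes}: two candidates are in the same $i$-class if they are in the same cluster and have the same entry in column $i$ of $X$.
We count the entries $(x,i)\in Z'$ according to the size of the $i$-class of $x$.

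First, consider classes with fewer than $k$ members.
Restrict the rows of $X$ to $J\cup\{i\}$ and contract them by the factor $s$.
By Lemma~\ref{lem:size}, this produces at most $c_1^{l+1}\lceil t/s\rceil^{l-1}$ vectors, and each of them accounts for at most $s$ of the $i$-classes.
Summing over $i$, the small classes contribute at most $n\cdot ks\,c_1^{l+1}\lceil t/s\rceil^{l-1}$ entries.

Second, suppose that the $i$-class of $x$ has at least $k$ members, and choose a $k$-subset $D$ of it that contains $x$.
For a given $x$ there are at most $(ks^l)^{k-1}$ possible sets $D$, since $D$ lies in the cluster of $x$.
The same $D$ cannot be chosen for $l$ different votes $i$, as this would give a tied rectangle in $Z$.
So the large classes contribute at most $m\cdot l(ks^l)^{k-1}$ entries.

Dividing by $nm$, we find
\[
\rho^{l+1}=O\left(\frac{t^{l-1}}{s^{l-2}m}+\frac sm+\frac{s^{kl}}n\right).
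\]
We have $t^{l-1}\le mn^{\eta/2}$, and $s^{l-2}\ge n^\eta$ because $l\ge3$.
Moreover $s\le2n^\eta$ and $m\ge n$.
The three terms are thus $O(n^{-\eta/2})$, $O(n^{\eta-1})$ and $O(n^{-1/2})$.
Hence $\rho^{l+1}=O(n^{-\eta/2})$, that is, $\rho=O(n^{-\eps})$.
\end{proof}

\begin{lemma}\label{lem:refine}
Let $K=\lfloor n^{\eps/(2k)}\rfloor+1$ and $t\le t^*$, and let $X$ be the $t$-sketch of an $(n,m)$-election avoiding $\calT$.
Among the $Kt$-sketches of elections avoiding $\calT$, at most $e^{O(nm)}$ refine $X$.
\end{lemma}

\begin{proof}
Let $\calF$ be the family of all $Y:C\times[n]\to\rg K$ such that $KX+Y$ is the $Kt$-sketch of an election avoiding $\calT$.
Suppose that $\calF$ $k$-shatters a set $Z$, with sets $L_z$.
There is a subset $Z^*\subseteq Z$ of size at least $|Z|/K^k$ on which all $L_z$ equal the same $k$-set $L$.

We claim that $Z^*$ contains no tied rectangle $D\times J$ of $X$.
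Otherwise, identify $D$ with $S$ and $J$ with $[l]$.
By shattering, there is a $Y\in\calF$ such that, for each $j\in J$, the values $Y(x,j)$ run through $L$ in increasing order as $x$ runs through $T_j$ from top to bottom.
Since $X(\cdot,j)$ is constant on $D$, the entries of $KX+Y$ increase in the same way.
By (S1), every election with this sketch contains $\calT$, which contradicts $Y\in\calF$.

Lemma~\ref{lem:sparse} and $K\le2n^{\eps/(2k)}$ now give $|Z|=O(n^{1-\eps/2}m)$.
By Lemma~\ref{lem:sauer},
\[
\log|\calF|\le nm\log k+O\bigl(n^{1-\eps/2}m\log(2n)\bigr)=O(nm).\qedhere
\]
\end{proof}

\subsection{Elections that avoid an $(l,k)$-configuration}

We can now prove our main result.

\begin{theorem}\label{thm:main}
Let $l\ge3$, $k\ge2$ and $\eps=1/(4kl(l+1))$.
There is a constant $c$, depending only on $k$ and $l$, with the following property.
If $\Gamma$ contains an $(l,k)$-configuration, then for all $n\ge1$ and $m\ge2$
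\[
a(n,m,\Gamma)\le m!\cdot\left(\frac{c\,m^{(l-2)/(l-1)}}{\min(n,m)^\eps}\right)^{nm}.
\]
\end{theorem}

The exponent $(l-2)/(l-1)$ vanishes at $l=2$, so \eqref{eq:LL} is the first member of a sequence of bounds with exponents $0,\frac12,\frac23,\frac34,\dots$.
As in \eqref{eq:LL}, the constant does not depend on the number of votes.

\begin{proof}
It suffices to count the elections that avoid one $(l,k)$-configuration $\calT$.
Let $n\le m$.
Start at the resolution $t=t_0\le t^*$ of Lemma~\ref{lem:coarse}, where there are at most $m!\,e^{O(nm)}$ sketches.
As long as $t\le t^*$, replace $t$ by $Kt$, with $K$ as in Lemma~\ref{lem:refine}.
Each step multiplies the number of sketches by at most $e^{O(nm)}$.
We have $t^*/t_0<2n^2$, $K\ge2$ and $K>n^{\eps/(2k)}$, so there are at most $1+4k/\eps$ steps.

We arrive at a resolution $t>t^*$ with at most $m!\,e^{O(nm)}$ sketches.
Since $t^*\le m$,
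\[
\lceil m/t\rceil\le 2m/t^*=2m^{(l-2)/(l-1)}n^{-\eps},
\]
and (S3) gives the theorem for $n\le m$.
The case $n>m$ follows from Lemma~\ref{lem:groups} after enlarging $c$.
\end{proof}

Dividing by $(m!)^n$ and using $m^m\le e^mm!$, we obtain the following corollary. Its case $l=2$ is \eqref{eq:LL}.

\begin{corollary}\label{cor:ic}
Let $l,k\ge2$ and let $\Gamma$ contain an $(l,k)$-configuration.
Under IC, an $(n,m)$-election avoids $\Gamma$ with probability at most $(m!)^{1-n/(l-1)}e^{O(nm)}$.
\end{corollary}

Theorem~\ref{thm:main} is not tight when $n$ is very large, and we record a better bound for that range.
It is a routine consequence of the following theorem of \citet{CK12}, in which $\alpha$ is the inverse Ackermann function: a set of total orders on $m$ candidates that does not order any $k$ candidates in all $k!$ ways has at most $e^{O(m\alpha(m)^k)}$ members.

\begin{proposition}\label{prop:many}
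If $\Gamma$ contains an $(l,k)$-configuration and $n\ge m^{k+1}$, then $a(n,m,\Gamma)\le e^{O(nm\,\alpha(m)^k)}$.
\end{proposition}

\begin{proof}
Take an election that avoids this configuration $\calT$.
For every injection $g:S\to C$ there is an index $j(g)$ such that fewer than $l$ votes order $g(S)$ according to $T_{j(g)}$, since otherwise we could choose $f$ greedily.
Call these votes exceptional; there are at most $lm^k$ of them in total.
All other votes belong to the set of total orders that, for every $g$, do not order $g(S)$ according to $T_{j(g)}$.
The quoted theorem applies to this set.
Choosing the indices $j(g)$, the exceptional voters, their votes and the remaining votes gives
\[
a(n,m,\Gamma)\le l^{m^k}\cdot2^n\cdot(m!)^{lm^k}\cdot e^{O(nm\,\alpha(m)^k)}.
\]
For $n\ge m^{k+1}$, the first three factors are at most $e^{O(nm)}$.
\end{proof}

\section{A lower bound from $d$-crossing elections}\label{sec:lower}

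The elections that show Theorem~\ref{thm:main} to be tight come from a natural family of domain restrictions.

\begin{definition}
An election or configuration is \emph{$d$-crossing} if its votes can be arranged in a sequence along which the relative order of any two candidates changes at most $d$ times.
\end{definition}

For $d=1$ this is the single-crossing domain \citep{Rob77}, and the case $d=2$ was studied by \citet{CW22}.
The property is preserved when votes or candidates are deleted.
So the $d$-crossing elections are exactly those that avoid all configurations that are not $d$-crossing.

\begin{lemma}\label{lem:notcrossing}
Let $l\ge3$. There is an $(l,2^{l+1})$-configuration that is not $(l-2)$-crossing.
Moreover, a uniformly random $(l,k)$-configuration is $(l-2)$-crossing with probability at most $2^l(1-2^{-l})^{\lfloor k/2\rfloor}$.
\end{lemma}

\begin{proof}
For distinct candidates $x,y$ let $W(x,y)=\{j\in[l]\mid T_j:xy\}$.
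If every subset of $[l]$ has this form, the configuration is not $(l-2)$-crossing.
Indeed, for any arrangement of the votes, some $W(x,y)$ is the set of votes in odd places, and this pair changes its order $l-1$ times.
For disjoint pairs of candidates, the sets $W(x,y)$ can be prescribed freely, and in a random configuration they are independent and uniform.
This gives the first claim and, by a union bound, the second.
\end{proof}

We represent candidates by integer polynomials of degree at most $d$, chosen so that their values coincide often.
For $n=d+2$ the vectors of values lie in a hyperplane, and the idea is that of the known lower bounds for antichains and multidimensional permutations \citep{Bri92,CK17}.

\begin{theorem}\label{thm:lower}
Let $d\ge1$, $n\ge d+1$ and $m\ge2$. The number of $d$-crossing $(n,m)$-elections is at least
\[
m!\cdot\left(\frac{m^{d/(d+1)}}{e(d+2)\,n^{d/2}}\right)^{nm}.
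\]
\end{theorem}

\begin{proof}
Let $u=m^{1/(d+1)}n^{d/2}$, and consider the polynomials $\sum_{j=0}^db_j\xi^j$ with integer coefficients $0\le b_j<u/n^j$.
There are at least $u^{d+1}/n^{d(d+1)/2}=m$ of them. Fix a set $Q$ of exactly $m$.
At each $i\in[n]$ their values are integers in $[0,(d+1)u)$, so at most $(d+2)u$ different values occur.

Choose a bijection $x\mapsto p_x$ from $C$ to $Q$.
Let $V_i$ rank the candidates by increasing $p_x(i)$, with ties broken arbitrarily.

First, we show that the election is $d$-crossing.
Suppose that $x$ and $y$ change their order $d+1$ times along $V_1,\dots,V_n$.
Then, for one of the polynomials $q=\pm(p_x-p_y)$, there are $i_0<\dots<i_{d+1}$ with $(-1)^jq(i_j)\ge0$ for all $j$.
Since $q$ has degree at most $d$, Lagrange interpolation gives
\[
\sum_{j=0}^{d+1}\frac{q(i_j)}{\prod_{h\ne j}(i_j-i_h)}=0.
\]
The denominators alternate in sign, so the terms are all nonnegative or all nonpositive.
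Hence they all vanish. Then $q$ has $d+2$ roots, which contradicts $p_x\ne p_y$.

Second, we count the elections obtained.
The multiset of values $p(i)$, $p\in Q$, is fixed, so the position of $x$ in $V_i$ determines $p_x(i)$.
As $n\ge d+1$, the election determines every $p_x$.
Thus the $m!$ bijections give disjoint sets of elections.
For a fixed bijection and a fixed $i$, let $m_1,\dots,m_r$ be the sizes of the groups of tied candidates, where $r\le(d+2)u$.
A multinomial coefficient with $r$ parts is at most $r^m$, so the number of choices for $V_i$ is
\[
m_1!\cdots m_r!\ge\frac{m!}{r^m}\ge\left(\frac m{e(d+2)u}\right)^m.
\]
These choices are independent for the $n$ votes, and the bound follows.
\end{proof}

\begin{corollary}\label{cor:tight}
Let $l\ge3$. Suppose that $\Gamma$ contains an $(l,k)$-configuration and that no member of $\Gamma$ is $(l-2)$-crossing.
There is a constant $c$ such that, for $l\le n\le m$ and $\eps$ as in Theorem~\ref{thm:main},
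\[
m!\cdot\left(\frac{m^{(l-2)/(l-1)}}{c\,n^{(l-2)/2}}\right)^{nm}\le a(n,m,\Gamma)\le m!\cdot\left(\frac{c\,m^{(l-2)/(l-1)}}{n^\eps}\right)^{nm}.
\]
In this range, the probability under IC of avoiding $\Gamma$ is $(m!)^{1-n/(l-1)}e^{O(nm\log n)}$.
\end{corollary}

\begin{proof}
Every $(l-2)$-crossing election avoids $\Gamma$. Apply Theorem~\ref{thm:lower} with $d=l-2$, and Theorem~\ref{thm:main}.
\end{proof}

For fixed $n\ge l$, the corollary determines the probability up to a factor $e^{O(m)}$.
It determines the logarithm of the probability asymptotically as long as $l\le n=m^{o(1)}$.
By Lemma~\ref{lem:notcrossing}, it applies to the $(l-2)$-crossing domain, and to $\Gamma=\{\calT\}$ for a proportion of the $(l,k)$-configurations $\calT$ that tends to one as $k\to\infty$.

Some assumption on $\Gamma$ is needed for the lower bound.
For instance, an election with at least three votes avoids $(xy,xy,yx)$ only if all its votes are equal.

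\section{Counting single-crossing elections}\label{sec:sc}

Let $\GammaSC$ be the set of configurations that are not single-crossing.
For $\GammaSC$, Corollary~\ref{cor:tight} leaves a gap between $n^{1/2}$ and $n^\eps$.
We close it in favour of the lower bound.

\begin{theorem}\label{thm:sc}
There is an absolute constant $c$ such that, for all $n,m\ge2$,
\[
c^{-nm}\le\frac{a(n,m,\GammaSC)}{m!\cdot\max(1,m/n)^{nm/2}}\le c^{nm}.
\]
\end{theorem}

Thus the single-crossing domain obeys a bound of the form $m!\,e^{O(nm)}$, as in \eqref{eq:LL}, precisely in the range where $m/n$ is bounded (for $n\ge2$).

Call an election \emph{sorted} if any two candidates change their order at most once along $V_1,\dots,V_n$.
For sorted elections we have the following substitute for Lemma~\ref{lem:refine}.

\begin{lemma}\label{lem:screfine}
Let $n\le m$ and $t\le\sqrt{nm}$, and put $\gamma=(\sqrt{nm}/t)^{1/3}\ge1$.
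Let $X$ be the $t$-sketch of a sorted $(n,m)$-election.
Among the $2t$-sketches of sorted elections, at most $\exp\bigl(2nm\sqrt{2/n+14/\gamma}\,\bigr)$ refine $X$.
\end{lemma}

\begin{proof}
Let $\calF$ be the family of all $Y:C\times[n]\to\{0,1\}$ such that $2X+Y$ is the $2t$-sketch of a sorted election.
Suppose that $\calF$ $2$-shatters $Z$. We will show that
\begin{equation}\label{eq:Zsc}
|Z|\le2m+14nm/\gamma.
\end{equation}

Fix one sorted election with sketch $X$.
The number $|\pos_{i+1}(x)-\pos_i(x)|$ is at most the number of candidates that change their order with $x$ between $V_i$ and $V_{i+1}$.
Each pair does so at most once overall, so
\begin{equation}\label{eq:movement}
\sum_{x\in C}\sum_{i=1}^{n-1}|\pos_{i+1}(x)-\pos_i(x)|\le m^2.
\end{equation}

A \emph{window} is a tuple $(x,h,i,j)$ in which $h<i<j$ are three consecutive elements of $Z_x=\{r:(x,r)\in Z\}$.
There are at least $|Z|-2m$ windows.
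For a given $x$, each step from one vote to the next lies between $h$ and $j$ for at most two windows.
Hence at most $2nm/\gamma$ windows have $j-h>\gamma$.
For the same reason, and by \eqref{eq:movement}, at most $2nm/\gamma$ windows have $|\pos_j(x)-\pos_h(x)|>\gamma m/n$.

For the remaining windows there are at most $n\gamma^2$ choices of $(h,i,j)$. Fix one.
We claim that the candidate $x$ of the window is determined by the pair
\begin{equation}\label{eq:pair}
\bigl(X(x,h)+X(x,i),\ X(x,j)-X(x,h)\bigr).
\end{equation}
If two candidates $x\ne y$ gave the same pair, then their rows would differ in columns $h,i,j$ by a multiple of $(1,-1,1)$.
After exchanging $x$ and $y$ if necessary,
\[
X(x,h)\le X(y,h),\qquad X(x,i)\ge X(y,i),\qquad X(x,j)\le X(y,j).
\]
All six entries belong to $Z$, so some $Y\in\calF$ makes all three inequalities strict for $2X+Y$.
By (S1), $x$ and $y$ then change their order twice in a sorted election. This contradiction proves the claim.

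The first component of \eqref{eq:pair} takes at most $2t$ values.
The second has absolute value at most $\gamma t/n+1$.
Using $t=\sqrt{nm}/\gamma^3$ and $n\le m$, we bound the number of remaining windows by
\[
n\gamma^2\cdot2t\left(\frac{2\gamma t}n+3\right)=\frac{4nm}{\gamma^3}+\frac{6n\sqrt{nm}}\gamma\le\frac{10nm}\gamma.
\]
This proves \eqref{eq:Zsc}.

Put $N=nm$ and $\rho=2/n+14/\gamma$.
If $\rho>1$, then $|\calF|\le2^N\le e^{2N\sqrt\rho}$.
Otherwise, Lemma~\ref{lem:sauer} with $k=K=2$ gives
\[
|\calF|\le\sum_{i\le\rho N}\binom Ni\le(e/\rho)^{\rho N}\le e^{2N\sqrt\rho},
\]
where the last step uses $\log(e/\rho)\le2/\sqrt\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sc}]
For $n\le m$, the lower bound is Theorem~\ref{thm:lower} with $d=1$.
For $n>m$, it is given by the $m!$ elections whose votes are all equal.

For the upper bound, Lemma~\ref{lem:groups} allows us to assume that $1\le n\le m$.
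Every single-crossing election is a rearrangement of a sorted one, and $n!\le m^n\le2^{nm}$.
So it suffices to count sorted elections.

By Lemma~\ref{lem:notcrossing}, they all avoid a fixed $(3,16)$-configuration.
By Lemma~\ref{lem:coarse}, they have at most $m!\,e^{O(nm)}$ sketches at a resolution $t_0$ with $\sqrt m/(2n)<t_0\le\sqrt m$.
Double the resolution until it exceeds $\sqrt{nm}$, which takes $O(\log(2n))$ steps.
The values of $\gamma$ in these steps are at least $1$ and form a geometric progression with ratio $2^{-1/3}$.
By Lemma~\ref{lem:screfine}, the logarithm of the number of sketches increases in total by at most
\[
2nm\left(O(\log(2n))\sqrt{2/n}+\sqrt{14}\sum_{r\ge0}2^{-r/6}\right)=O(nm).
\]
At the final resolution $t$ we have $\lceil m/t\rceil\le2\sqrt{m/n}$, and (S3) completes the proof.
\end{proof}

\section{Conclusions and Directions for Future Research}\label{sec:concl}

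The bound of \citet{LL17} for configurations with two votes has a counterpart for every number $l$ of votes.
Forbidding a configuration with $l\ge3$ votes reduces the probability under IC to at most $(m!)^{1-n/(l-1)}e^{O(nm)}$.
For fixed $n\ge l$, the $(l-2)$-crossing domain attains this exponent.

Several questions remain.
When $n$ is a fixed power of $m$, the two bounds in Corollary~\ref{cor:tight} differ in the power of $n$.
We have found the right power only for the single-crossing domain, and the two-crossing domain is a natural next case.
For a forbidden configuration that is itself $(l-2)$-crossing, the upper bound can be far from the truth, and one would like to know which exponents occur.
Finally, we have not optimized the constants, so our upper bounds are not meant for numerical use with small elections.
It would be interesting to determine the exponential factor in Theorem~\ref{thm:sc}.

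\end{document}
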